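\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\Pb{\mathbf{P}}
\def\Qb{\mathbf{Q}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\dd{\,{\rm d}}

\begin{document}

\title{Poisson Versus Self-Exciting:\\ An Elementary Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dachian and Kutoyants (2006) showed that the number of observed events gives a
locally asymptotically uniformly most powerful test of a Poisson process of
known intensity against a nonparametric class of self-exciting processes. We
give a short proof of this theorem, which uses neither local asymptotic
normality nor a martingale limit theorem. It compares one self-exciting
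alternative with a Poisson process of slightly higher rate. Their parametric
theorem receives a separate short proof.
\end{abstract}

\section{Introduction}

Let $X_t$ be the number of events $t_1<t_2<\ldots$ which fall in $(0,t]$, and
suppose that $X$ is observed up to time $T$. If the events occur at a known
rate $S>0$ and do not influence each other, the model is the Poisson process.
If each event makes later events more likely, the usual model is the
{\sl self-exciting} process of Hawkes (1971), whose intensity is
\begin{equation}
\label{intensity}
\lambda_t=S+\sum_{t_i<t}g(t-t_i),\qquad g\geq 0,\qquad
\rho=\int_0^\infty g(t)\dd t<1 .
\end{equation}
A fixed nonzero kernel $g$ is easily detected as $T\to\infty$, so tests are
compared on kernels of order $T^{-1/2}$.

Locally optimal tests of the Poisson hypothesis were studied by Davies (1977).
Dachian and Kutoyants (2006) found {\sl locally asymptotically uniformly most
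powerful} (LAUMP) tests in two problems. When the shape of $g$ is known, the
score test is LAUMP (Theorem~\ref{T1} below). When the shape is unknown, the
test which rejects for large $X_T$ is LAUMP in a maximin sense
(Theorem~\ref{T2} below). The second statement is their main result.

Their proof starts from the local asymptotic normality (LAN) of the model and
from a central limit theorem for stochastic integrals, whose conditions are
checked by a computation of fourth moments. The main result then requires the
joint normality of the score and of $X_T$, Le Cam's third lemma, and the
uniformity of these limits over the class of kernels, which is asserted without
details. The same method is applied to goodness-of-fit tests in Dachian and
Kutoyants (2009). Lotz (2024) studies likelihood ratio tests for excitation in
another regime, that of many independent records. We are not aware of a
different proof of either theorem.

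In this note the main result is derived from three observations. First, to the
relevant order, excitation only adds a constant to $X_T$, and this constant
does not depend on the shape of $g$. Second, a process with a long flat kernel
is close in total variation to a Poisson process of rate $S/(1-\rho)$. Third,
between two Poisson rates the test based on $X_T$ is exactly optimal. Only
means and variances are computed, and the only limit theorem is the normal
approximation of the Poisson law. The errors are explicit, so uniformity needs
no separate argument. This proof occupies Section~4 and is independent of
Section~3, where the parametric theorem is proved.

The tools are classical. The branching construction is due to Hawkes and Oakes
(1974), and the choice of the flat kernel to Dachian and Kutoyants (2006).
Bounds on the distance to a Poisson law in terms of compensators go back to
Brown (1983) and to Kabanov, Liptser and Shiryaev (1983). Entropy estimates
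like Lemma~\ref{L1} give lower bounds for the estimation of self-exciting
processes in Reynaud-Bouret and Schbath (2010) and in Davis and Kresin (2026).
In Section~3 we use Le Cam's idea that a quadratic expansion of the
log-likelihood, together with contiguity, forces the score to be asymptotically
Gaussian (see Le Cam and Yang (1990) and Geyer (2013)). Our contribution is the
reduction of the nonparametric problem to a test between two Poisson rates.

\section{Preliminaries}

Fix $\varepsilon\in(0,1)$. Let $\Phi$ be the standard normal distribution
function and define $z$ by $\Phi(z)=1-\varepsilon$. We write $\Pb_0$ for the law
of the Poisson process of rate $S$. A test $\phi_T$ is a function of
$\{X_t,\,0\leq t\leq T\}$ with values in $[0,1]$. It belongs to the class
$\mathscr K_\varepsilon$ if $\Ex_0\phi_T\to\varepsilon$ as $T\to\infty$.

The process \eqref{intensity} has two versions: the one {\sl started at zero},
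which has no events before time $0$, and the {\sl stationary} one, for which
the sum runs over the whole past. Both can be built as follows (Hawkes and
Oakes (1974)). {\sl Immigrants} arrive as a Poisson process of rate $S$, on
$(0,\infty)$ or on $\RR$ respectively. Every event $s$, independently of the
others, has {\sl children} forming a Poisson process of intensity $g(t-s)$,
$t>s$. The events of $X$ are the immigrants and all their descendants. The
$k$-th generation has mean density at most $S\rho^k$, so in both versions
\begin{equation}
\label{mean}
\Ex\,\#\{t_i\in[a,b]\}\leq\mu\,(b-a),\qquad
\mu=\frac{S}{1-\rho}=S+\rho\mu .
\end{equation}

We use the usual moment formulas (Daley and Vere-Jones (2003); Liptser and
Shiryaev (2001), Chapter 18). The sum of a function $f\geq0$ over a Poisson
process with mean measure $m$ has mean $\int f\dd m$ and variance
$\int f^2\dd m$ (Campbell's formulas). For predictable $f_t$ we have
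$\Ex\int f_t\dd X_t=\Ex\int f_t\lambda_t\dd t$ and
$\Ex\bigl(\int f_t\,[{\rm d}X_t-\lambda_t\dd t]\bigr)^2
=\Ex\int f_t^2\lambda_t\dd t$, whenever the right-hand sides converge
absolutely.

Let $\Pb$ and $\Pb'$ be the laws of two non-explosive point processes on
$[0,T]$, whose intensities $\lambda_t,\lambda'_t\geq S$ are predictable
functions of the trajectory. These laws are equivalent, and
\begin{equation}
\label{LR}
\ln\frac{{\rm d}\Pb}{{\rm d}\Pb'}
=\int_0^T\ln\frac{\lambda_t}{\lambda'_t}\dd X_t
-\int_0^T(\lambda_t-\lambda'_t)\dd t
\end{equation}
(Daley and Vere-Jones (2003), Section 7.2). The expectation of \eqref{LR} under
$\Pb$ is the relative entropy $D(\Pb\|\Pb')$. Pinsker's inequality (Tsybakov
(2009), Lemma 2.5) states that, for every test $\phi$,
\begin{equation}
\label{pinsker}
|\Ex\phi-\Ex'\phi|\leq\sqrt{D(\Pb\|\Pb')/2}.
\end{equation}

\begin{lemma}
\label{L1}
For such laws,
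$\displaystyle D(\Pb\|\Pb')\leq\frac1S\int_0^T\Ex(\lambda_t-\lambda'_t)^2\dd t$.
\end{lemma}

\begin{proof}
We may assume that the right-hand side is finite. From $\ln w\leq w-1$ we get
$$
0\leq\lambda_t\ln\frac{\lambda_t}{\lambda'_t}-(\lambda_t-\lambda'_t)
\leq\frac{(\lambda_t-\lambda'_t)^2}{\lambda'_t}
\leq\frac{(\lambda_t-\lambda'_t)^2}{S}.
$$
In particular $\lambda_t\ln(\lambda_t/\lambda'_t)$ is integrable, so
${\rm d}X_t$ can be replaced by $\lambda_t\dd t$ in the expectation of
\eqref{LR}. The same display then gives the bound.
\end{proof}

\section{One-sided parametric alternative}

Let $h\geq0$ be a known bounded function on $(0,\infty)$ with
$0<\int h<\infty$, extended by zero to $\RR$. The process is started at zero
and has the kernel $g=uh/\sqrt T$. The hypotheses are
$$
\mathscr H_0:\ u=0,\qquad\qquad\mathscr H_1:\ u>0,
$$
and the power of a test is $\beta_T(u,\phi_T)=\Ex_u\phi_T$. In
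Definitions~\ref{D1} and~\ref{D2} we write lower limits, since the power of an
arbitrary test need not converge.

\begin{definition}
\label{D1}
We say that $\phi^*_T\in\mathscr K_\varepsilon$ is LAUMP if, for all
$\phi_T\in\mathscr K_\varepsilon$ and $K>0$,
$$
\liminf_{T\to\infty}\ \inf_{0<u\leq K}
\bigl[\beta_T(u,\phi^*_T)-\beta_T(u,\phi_T)\bigr]\geq0 .
$$
\end{definition}

Put $H_t=\sum_{0<t_i<t}h(t-t_i)$ and
$$
I=\int h^2+S\Bigl(\int h\Bigr)^2,\qquad
\Delta_T=\frac1{S\sqrt{TI}}\int_0^TH_t\,[{\rm d}X_t-S\dd t].
$$

\begin{theorem}[Dachian and Kutoyants]
\label{T1}
The test $\hat\phi_T=\chi_{\{\Delta_T>z\}}$ is LAUMP in
$\mathscr K_\varepsilon$, and $\beta_T(u,\hat\phi_T)\to\Phi(u\sqrt I-z)$ for
every $u>0$.
\end{theorem}

\begin{proof}
Let $Z_T(u)={\rm d}\Pb_u/{\rm d}\Pb_0$, and let $a_i=H_{t_i}/(S\sqrt T)$ for
$0<t_i\leq T$. By \eqref{LR},
$$
\ln Z_T(u)=u\sqrt I\,\Delta_T+\sum_i\bigl[\ln(1+ua_i)-ua_i\bigr].
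$$

{\sl Expansion.} Under $\mathscr H_0$, extend $X$ to a Poisson process on $\RR$
and let $H^*_t\geq H_t$ be the same sum taken over the whole past. Campbell's
formulas give $\Ex_0H_t^2\uparrow SI=\Ex_0H_t^{*2}$ as $t\to\infty$. In
particular, $\Ex_0\Delta_T^2\leq1$. The variables
$V_k=\int_{(k-1,k]}H_t^{*2}\dd X_t$ have mean $S^2I$. They form a stationary
ergodic sequence, because the pieces of $X$ on unit intervals are i.i.d. By the
ergodic theorem $n^{-1}\sum_{k\leq n}V_k\to S^2I$ a.s., and consequently
$n^{-1}\max_{k\leq n}V_k\to0$. Since
$T^{-1}\Ex_0\int_0^T(H_t^{*2}-H_t^2)\dd X_t\to0$, it follows that
$\sum a_i^2\to I$ and $\max a_i\to0$ in probability. As
$|\ln(1+x)-x+x^2/2|\leq x^3$ for $x\geq0$, we obtain, for bounded $u_T\geq0$,
\begin{equation}
\label{expansion}
\ln Z_T(u_T)=u_T\sqrt I\,\Delta_T-u_T^2I/2+o_{\Pb_0}(1).
\end{equation}

{\sl Uniform integrability.} Let $u\leq K$, and let $T$ be so large that
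$\rho\leq1/2$. The size $\nu$ of the family of an immigrant is the total progeny
of a Galton--Watson process with Poisson offspring of mean $\rho$, so
$\Ex\nu=(1-\rho)^{-1}\leq2$ and $\Ex\nu^2=(1-\rho)^{-3}\leq8$. A family founded
at time $s$ contributes $F(t-s)$ to $H_t$, where $F$ is a sum of $\nu$
translates of $h$. Thus $\int F=\nu\int h$ and $\int F^2\leq\nu^2\int h^2$.
Campbell's formulas, applied to the immigrants marked by their families, give
$\Ex_uH_t^2\leq8S\int h^2+(2S\int h)^2\leq8SI$. By Lemma~\ref{L1},
$$
\Ex_0\,Z_T(u)\ln Z_T(u)=D(\Pb_u\|\Pb_0)\leq8K^2I .
$$
Hence, for each $K$, these variables $Z_T(u)$ are uniformly integrable.

{\sl Passage to the limit.} The family $\Delta_T$ is tight under $\Pb_0$. Let
$\zeta$ be its limit in law along some sequence $T\to\infty$. From
$\Ex_0Z_T(u)=1$, \eqref{expansion} and uniform integrability we get
$\Ex\,{\rm e}^{u\sqrt I\zeta}={\rm e}^{u^2I/2}$ for all $u\geq0$. A Laplace
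transform which is finite on an interval determines the law, so
$\zeta\sim\mathcal N(0,1)$. Therefore $\Delta_T\Rightarrow\zeta$ and
$\hat\phi_T\in\mathscr K_\varepsilon$.

Now let $u_T\to u\geq0$, and put $Z={\rm e}^{u\sqrt I\zeta-u^2I/2}$ and
$c={\rm e}^{u\sqrt Iz-u^2I/2}$. Again by \eqref{expansion} and uniform
integrability,
$$
\beta_T(u_T,\hat\phi_T)=\Ex_0Z_T(u_T)\chi_{\{\Delta_T>z\}}
\longrightarrow\Ex Z\chi_{\{\zeta>z\}}=\Phi(u\sqrt I-z),
$$
whereas for any $\phi_T\in\mathscr K_\varepsilon$
$$
\beta_T(u_T,\phi_T)\leq c\,\Ex_0\phi_T+\Ex_0\bigl(Z_T(u_T)-c\bigr)^+
\longrightarrow c\,\varepsilon+\Ex(Z-c)^+=\Ex Z\chi_{\{\zeta>z\}}.
$$
This holds along any sequence $T\to\infty$, so the compactness of $[0,K]$ gives
the inequality of Definition~\ref{D1}.
\end{proof}

\section{One-sided nonparametric alternative}

The kernel is now $g=u(\cdot)/\sqrt T$ with an unknown function $u(\cdot)$. The
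process may be stationary or started at zero; the proof covers both. Fix $C>0$.
Let $\mathscr U_{r,N}$ be the set of measurable functions $0\leq u\leq C$ which
vanish outside $[0,N]$ and satisfy $\int u=r$, and let
$\mathscr U_r=\bigcup_N\mathscr U_{r,N}$. The hypotheses are
$$
\mathscr H_0:\ u(\cdot)\equiv0,\qquad\qquad
\mathscr H_1:\ u(\cdot)\in\mathscr U_r\ \text{ for some }r>0 .
$$
A test is judged by its guaranteed power
$$
B_T(r,N,\phi_T)=\inf_{u\in\mathscr U_{r,N}}\beta_T(u,\phi_T),\qquad
\beta_T(u,\phi_T)=\Ex_u\phi_T .
$$

\begin{definition}
\label{D2}
In this problem we say that $\phi^*_T\in\mathscr K_\varepsilon$ is LAUMP if, for
all $\phi_T\in\mathscr K_\varepsilon$ and $K>0$,
$$
\liminf_{N\to\infty}\ \liminf_{T\to\infty}\ \inf_{0\leq r\leq K}
\bigl[B_T(r,N,\phi^*_T)-B_T(r,N,\phi_T)\bigr]\geq0 .
$$
\end{definition}

Put $\delta_T=(X_T-ST)/\sqrt{ST}$.

\begin{theorem}[Dachian and Kutoyants]
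\label{T2}
The test $\hat\phi_T=\chi_{\{\delta_T>z\}}$ is LAUMP in
$\mathscr K_\varepsilon$, and $\beta_T(u,\hat\phi_T)\to\Phi(r\sqrt S-z)$ for
every $u\in\mathscr U_r$.
\end{theorem}

\begin{proof}
Fix $K>0$ and $N\geq K/C$. Let $0\leq r\leq K$ and $T\geq\max(N,4K^2)$. Then
$\rho=r/\sqrt T\leq1/2$ and $\mu\leq2S$.

\medskip
{\sl Step 1: the power of $\hat\phi_T$.} Let $u\in\mathscr U_{r,N}$. Denote by
$\Pi$ the number of immigrants in $[0,T]$, and by $Y$ the number of children of
the immigrants in $[0,T-N]$. All these children are born by time $T$, so
$$
X_T=\Pi+Y+R,\qquad R\geq0 .
$$
The variable $Y$ is compound Poisson, with mean $S(T-N)\rho$ and variance
$S(T-N)(\rho+\rho^2)\leq2ST\rho$. By \eqref{mean},
$$
\Ex R\leq\mu T-ST-S(T-N)\rho=\mu r^2+SN\rho .
$$
Hence $\Ex|Y+R-ST\rho|\leq\sqrt{2ST\rho}+\mu r^2+2SN\rho$. Dividing by
$\sqrt{ST}$ gives
\begin{equation}
\label{shift}
\Ex\left|\delta_T-\frac{\Pi-ST}{\sqrt{ST}}-r\sqrt S\right|
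=O\Bigl(T^{-1/4}+\frac NT\Bigr),
\end{equation}
with a constant depending only on $S$ and $K$. Whatever $u$ is, $\Pi$ is Poisson
with mean $ST$, and the distribution function of $(\Pi-ST)/\sqrt{ST}$ tends
uniformly to $\Phi$. So, by Markov's inequality,
\begin{equation}
\label{power}
\sup_{0\leq r\leq K}\ \sup_{u\in\mathscr U_{r,N}}
\bigl|\beta_T(u,\hat\phi_T)-\Phi(r\sqrt S-z)\bigr|\longrightarrow0 .
\end{equation}
This proves the formula for the power, and $r=0$ gives
$\hat\phi_T\in\mathscr K_\varepsilon$.

\medskip
{\sl Step 2: a flat kernel imitates a Poisson process.} Take
$u^*=(r/N)\chi_{[0,N]}\in\mathscr U_{r,N}$, for which
$$
\lambda_t=S+\frac\rho N\,\#\{t_i\in[t-N,t)\}.
$$
Condition on the events up to time $0$. Let $W$ be the number of them in
$[-N,0]$, and let $\Pb^*$ be the conditional law of the observations. (If the
process is started at zero, then $W=0$ and there is no conditioning.) Let $\Qb$
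be the law of the Poisson process of rate $\mu$ on $[0,T]$.

We compute the moments of $\lambda_t$ under $\Qb$, with the past kept fixed. Its
variance is at most $\rho^2\mu/N$. For $t>N$ its mean is exactly
$S+\rho\mu=\mu$, and for $t\leq N$ its mean differs from $\mu$ by at most
$\rho(\mu+W/N)$. By Lemma~\ref{L1},
$$
D(\Qb\|\Pb^*)\leq\frac1S\int_0^T\Ex_\Qb(\lambda_t-\mu)^2\dd t
\leq\frac{2r^2}N+\frac{r^2N}{ST}\Bigl(\mu+\frac WN\Bigr)^2 .
$$
Apply \eqref{pinsker} and $\sqrt{a+b}\leq\sqrt a+\sqrt b$, and then average over
the past. Since $\Ex(\mu+W/N)\leq2\mu\leq4S$ by \eqref{mean}, every test
$\phi_T$ satisfies
\begin{equation}
\label{close}
\bigl|\beta_T(u^*,\phi_T)-\Ex_\Qb\phi_T\bigr|\leq\eta,\qquad
\eta=\frac K{\sqrt N}+K\sqrt{\frac{8SN}T}\,.
\end{equation}

\medskip
{\sl Step 3: two Poisson rates.} The likelihood ratio
$L={\rm d}\Qb/{\rm d}\Pb_0=(\mu/S)^{X_T}{\rm e}^{-(\mu-S)T}$ is a nondecreasing
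function of $X_T$. Let $c$ be the value of this function at the threshold
$ST+z\sqrt{ST}$. Since $0\leq\ln(\mu/S)\leq\mu/S-1\leq2\rho$, we have
$\ln c\leq2|z|K\sqrt S$. As in the Neyman--Pearson lemma,
$(\phi_T-\hat\phi_T)(L-c)\leq0$. So for $\phi_T\in\mathscr K_\varepsilon$
\begin{equation}
\label{NP}
\Ex_\Qb\phi_T-\Ex_\Qb\hat\phi_T\leq c\,(\Ex_0\phi_T-\Ex_0\hat\phi_T)=o(1).
\end{equation}

We now use \eqref{NP} together with \eqref{close} for both tests, and then
\eqref{power}. Uniformly in $0\leq r\leq K$,
\begin{align*}
B_T(r,N,\phi_T)\leq\beta_T(u^*,\phi_T)
&\leq\beta_T(u^*,\hat\phi_T)+2\eta+o(1)\\
&\leq B_T(r,N,\hat\phi_T)+2\eta+o(1).
\end{align*}
As $T\to\infty$ the error tends to $2K/\sqrt N$. Letting $N\to\infty$ completes
the proof.
\end{proof}

\begin{remark}
The bound \eqref{shift} tends to zero as soon as $T\to\infty$ and $N/T\to0$, and
$\eta\to0$ if also $N\to\infty$. Hence the iterated limit in
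Definition~\ref{D2} can be replaced by a single limit along any
$N=N_T\to\infty$ with $N_T=o(T)$. This is the range $1\ll N\ll T$ in which the
simulations of Dachian and Kutoyants (2006) show the power to be close to its
limit.
\end{remark}

\section{Discussions}

The proof explains why the positions of the events can be ignored in the
nonparametric problem. The class $\mathscr U_{r,N}$ contains an alternative
which is nearly a change of Poisson rate, and for such a change $X_T$ is
sufficient. All other members of the class shift $X_T$ by asymptotically the
same amount.

For fixed $N$, Section~4 bounds the possible gain over the counting test by
$2K/\sqrt N$, which is all that Theorem~\ref{T2} needs. The original argument
passes through the sharper power bound $\Phi(r\sqrt{S+1/N}-z)$. For the process
started at zero, that bound is Theorem~\ref{T1} with $h=N^{-1}\chi_{[0,N]}$.

\section*{References}

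\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\small

\item Brown, T.C. (1983). Some Poisson approximations using compensators.
{\it Ann. Probab.} {\bf 11}, 726--744.

\item Dachian, S. and Kutoyants, Yu.A. (2006). Hypotheses testing: Poisson
versus self-exciting. {\it Scand. J. Statist.} {\bf 33}, 391--408.
arXiv:0903.4636.

\item Dachian, S. and Kutoyants, Yu.A. (2009). On the goodness-of-fit tests for
some continuous time processes. arXiv:0903.4642.

\item Daley, D.J. and Vere-Jones, D. (2003). {\it An Introduction to the Theory
of Point Processes}, vol.~I, 2nd ed. Springer.

\item Davies, R.B. (1977). Testing the hypothesis that a point process is
Poisson. {\it Adv. Appl. Probab.} {\bf 9}, 724--746.

\item Davis, L. and Kresin, C. (2026). Optimal estimating equations for
compact-memory Hawkes processes. arXiv:2606.22730.

\item Geyer, C.J. (2013). Asymptotics of maximum likelihood without the LLN or
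CLT or sample size going to infinity. {\it IMS Collections} {\bf 10}, 1--24.
arXiv:1206.4762.

\item Hawkes, A.G. (1971). Spectra of some self-exciting and mutually exciting
point processes. {\it Biometrika} {\bf 58}, 83--90.

\item Hawkes, A.G. and Oakes, D. (1974). A cluster process representation of a
self-exciting process. {\it J. Appl. Probab.} {\bf 11}, 493--503.

\item Kabanov, Yu.M., Liptser, R.S. and Shiryaev, A.N. (1983). Weak and strong
convergence of distributions of counting processes. {\it Teor. Veroyatnost. i
Primenen.} {\bf 28}, 288--319.

\item Le Cam, L. and Yang, G.L. (1990). {\it Asymptotics in Statistics: Some
Basic Concepts}. Springer.

\item Liptser, R.S. and Shiryaev, A.N. (2001). {\it Statistics of Random
Processes II: Applications}, 2nd ed. Springer.

\item Lotz, A. (2024). A sparsity test for multivariate Hawkes processes.
arXiv:2405.08640.

\item Reynaud-Bouret, P. and Schbath, S. (2010). Adaptive estimation for Hawkes
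processes; application to genome analysis. {\it Ann. Statist.} {\bf 38},
2781--2822.

\item Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation}.
Springer.

\end{list}

\end{document}
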